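# Where to Cut: Minimax Binning of Many Covariates for Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing continuous covariates by bins can bias treatment effect comparisons. This paper asks which cutoffs minimize the worst-case bias for the ATT and ATE when each of $J$ covariates is reported in $K$ bins. I assume mean independence given the exact covariates, strict overlap, and bounded outcome regressions that are monotone in each covariate. For independent covariates, quantile bins have worst-case bias of order $\min\{1,J/K\}$. Cutting instead at the quantile levels $k/K-\sin(2\pi k/K)/(2\pi)$ gives order $\min\{1,\sqrt J/K\}$, and no partition into $K^J$ cells of any shape gives a smaller order. These last two results extend to Gaussian copulas with eigenvalues bounded away from zero. For independent covariates with $J\to\infty$ and $K/\sqrt J\to\infty$, I derive the exact minimax constant among rules that bin each covariate separately, and show that the proposed cutoffs attain it. If also $K/J\to0$, quantile bins asymptotically remove none of the worst-case bias of the unadjusted comparison, whereas the proposed bins remove all of it.

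**JEL Classification:** C14, C18, C21

**Keywords:** Coarsening Bias, Discretized Covariates, Minimax Design, Monotonicity, Partial Identification

## 1 Introduction

Researchers and data providers often replace continuous covariates by categories such as quintiles or deciles. Liu (2026) shows that mean independence need not survive this step and decomposes the resulting bias for the average treatment effect on the treated (ATT) and the average treatment effect (ATE). For a scalar covariate with a monotone outcome regression, Liu also shows that the unobserved mean in a bin lies between the observed means in the two adjacent bins. Only the first and last bins need a further condition.

With one covariate, those two bins are a small exception. With $J$ independent covariates, each cut into $K$ equally likely bins, a share $1-(1-2/K)^J$ of the population lies in an extreme bin of some covariate. Making the extreme bins smaller reduces this share, but it makes the other bins coarser. Where, then, should many covariates be cut, and how many bins does each need?

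I study this question under mean independence given the exact covariates, strict overlap, and outcome regressions that are bounded and monotone in each covariate. The criterion is the largest coarsening bias that these assumptions allow.

The first result concerns quantile bins and independent covariates. The worst-case bias has order $\min\{1,J/K\}$. When $J/K\to\infty$, it converges to the worst-case bias of making no adjustment.

Second, I propose bins whose probabilities follow a sine-squared curve. Their worst-case bias has order $\min\{1,\sqrt J/K\}$, so the number of bins required grows with the square root of the number of covariates. No coarsening with at most $K^J$ cells improves on this order, including trees and clusterings of the covariates. Both statements allow arbitrary continuous marginals and any Gaussian copula with eigenvalues bounded away from zero.

Third, for independent covariates with $J\to\infty$ and $K/\sqrt J\to\infty$, I solve the problem with its exact constant among rules that bin each covariate separately. The sine-squared cutoffs are asymptotically minimax. Every asymptotically minimax rule has the same limiting quantile levels, on average across covariates. I also derive consequences for identified sets and for Liu's $c$-mean-dependence bounds.

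The paper builds on the literature on adjustment for grouped covariates. Cochran (1968) compares subclass boundaries for a scalar covariate under specified distributions. Iacus, King, and Porro (2011) bound the error of coarsened matching under smoothness. Ogburn and VanderWeele (2013) use monotonicity to show when coarsened adjustment reduces bias. Ou and Nabi (2026) obtain rates in the bin width for discretized mediators. Manski and Tamer (2002) and Fankhauser and Peled (2026) study identification with given intervals. To my knowledge, the minimax choice of cutoffs for many monotone covariates has not been studied.

The closest mathematical results concern the approximation of monotone functions on grids. Papageorgiou (1993), Kunsch (2019, Theorem 2.1), and Harms and Yoshida (2022) use cells of equal or nearly equal probability and obtain errors of order $J/K$. Lemma S.2 below is a weighted form of their argument along diagonals. Together with Lemma S.5, it replaces $J/K$ by $\pi\sqrt J/K$ for independent covariates. Two other ideas are borrowed. The sine-squared density minimizes Fisher information on an interval (see Bickel, 1981), and Kindler, O'Donnell, Rao, and Wigderson (2008) use it for a similar square-root gain in tiling and rounding problems. My lower bounds use a Poisson version of the random increasing sets of Talagrand (1996), whose noise sensitivity is studied by Mossel and O'Donnell (2003).

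Section 2 sets up the problem and analyzes quantile bins. Section 3 introduces sine-squared bins and establishes their optimality. Section 4 turns to identified sets, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Pitfalls of Quantile Binning

### 2.1 Modeling the Choice of Bins

Let $D\in\{0,1\}$ denote treatment, let $Y(0)$ and $Y(1)$ be integrable potential outcomes, and let $Y=Y(D)$. For covariates $X\in\mathbb R^J$, write $\mu_d(x):=\mathrm E[Y(d)\mid X=x]$ and $e^*(x):=\Pr(D=1\mid X=x)$. Fix $\eta\in(0,1/2)$ throughout.

**Assumption 1 (Mean independence and overlap).** For $d\in\{0,1\}$, $\mathrm E[Y(d)\mid X,D]=\mu_d(X)$ a.s. Moreover, $\eta\le e^*(X)\le1-\eta$ a.s.

**Assumption 2 (Monotonicity).** Each $\mu_d$ maps $\mathbb R^J$ into $[0,1]$. For each $j$, it is either everywhere nondecreasing or everywhere nonincreasing in $x_j$.

The directions may depend on $d$ and $j$ and need not be known.

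**Assumption 3 (Covariates).** Each $X_j$ has a continuous distribution function $F_j$. With $U_j:=F_j(X_j)$, the normal scores $\Phi^{-1}(U_j)$ are jointly normal, and their correlation matrix $\Sigma$ has smallest eigenvalue $\lambda>0$.

Independent continuous covariates satisfy Assumption 3 with $\lambda=1$. A common correlation $\varrho\in[0,1)$ gives $\lambda=1-\varrho$ for every $J\ge2$. Some limit on dependence is necessary. If $X_2=-X_1$, for example, monotonicity places no restriction on $\mu_d$ along the support of $X$. I maintain Assumptions 1–3 in all results.

A *coarsening* is a measurable map $g$ with finitely many values, and $W:=g(X)$. It is a *$K$-grid*, for $K\ge2$, if $W=(W_1,\dots,W_J)$ and
$$
W_j=k\iff a_{j,k-1}\le U_j<a_{j,k},\qquad 0=a_{j,0}<\dots<a_{j,K}=1.
$$
The *quantile grid* $g_{\mathrm Q}$ has $a_{j,k}=k/K$.

Define $e(w):=\Pr(D=1\mid W=w)$, $\pi_1:=\Pr(D=1)$, and $m_d(w):=\mathrm E[Y\mid D=d,W=w]$. The coarsened estimands $\theta_{\mathrm{ATT}}$ and $\theta_{\mathrm{ATE}}$ average $m_1(W)-m_0(W)$ over the treated and over the population. The effects $\tau_{\mathrm{ATT}}$ and $\tau_{\mathrm{ATE}}$ are the corresponding averages of $Y(1)-Y(0)$. Under Assumption 1, Proposition 1 of Liu (2026) can be written as
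$$
\begin{aligned}
\theta_{\mathrm{ATT}}-\tau_{\mathrm{ATT}}&=\mathrm E[e(W)\Delta_0(W)]/\pi_1,\\
\theta_{\mathrm{ATE}}-\tau_{\mathrm{ATE}}&=\mathrm E[e(W)\Delta_0(W)+(1-e(W))\Delta_1(W)].
\end{aligned}\tag{1}
$$
Here $\Delta_d(w)$ is the difference between the treated and untreated means of $\mu_d(X)$ in cell $w$, that is,
$$
\Delta_d(w)=\frac{\operatorname{Cov}(e^*(X),\mu_d(X)\mid W=w)}{e(w)(1-e(w))}.\tag{2}
$$

For $\rho\in\{\mathrm{ATT},\mathrm{ATE}\}$, the *worst-case coarsening bias* is
$$
\mathcal B_\rho(g):=\sup|\theta_\rho-\tau_\rho|,
$$
where the supremum is over all data-generating processes that satisfy Assumptions 1–2 with the given law of $X$. Thus, $g$ may depend on the covariate distribution, but it is chosen without knowing $\mu_d$ or $e^*$. This is the position of a data provider who fixes categories for later users.

Every coarsening has $\mathcal B_\rho(g)\le1-2\eta$, with equality when $g$ is constant (Lemma S.1). Hence, $1-2\eta$ is the worst-case bias without adjustment. The other constants used below are
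$$
\kappa:=\frac{1-2\sqrt{\eta(1-\eta)}}{1-2\eta},\qquad b_{\mathrm{ATT}}:=\frac\kappa\eta,\qquad b_{\mathrm{ATE}}:=2\kappa.
$$
Statements involving $\rho$ hold for both effects. Limits are along sequences of problems with $\eta$ fixed, and $\sim$ means that the ratio of the two sides tends to one.

### 2.2 When Quantile Bins Fail

**Proposition 1 (Quantile bins).** *Suppose the covariates are independent.*

*(i) For all $J\ge1$ and $K\ge2$,*
$$
\frac\kappa3\min\Big\{1,\frac JK\Big\}\le\mathcal B_\rho(g_{\mathrm Q})\le b_\rho\frac JK.
$$

*(ii) If $J/K\to0$, then $\mathcal B_\rho(g_{\mathrm Q})\sim b_\rho J/K$.*

*(iii) If $J/K\to\infty$, then $\mathcal B_\rho(g_{\mathrm Q})\to1-2\eta$.*

A simple design explains the linear growth in $J$. Suppose that a poor outcome and treatment both become more likely when at least one of $J$ risk factors is exceptionally high. The top bin of each factor then mixes people at high and low risk. Each such bin contains a share $1/K$ of the population, and their contributions to the bias add up.

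## 3 Sine-Squared Binning

### 3.1 The Optimal Rate

**Definition 1 (Sine-squared grid).** Let
$$
G(t):=\int_0^t2\sin^2(\pi s)\,ds=t-\frac{\sin(2\pi t)}{2\pi}.
$$
The *sine-squared grid* $g_{\mathrm S}$ is the $K$-grid with $a_{j,k}=G(k/K)$.

For $K=5$, the cutoffs are at percentiles 4.9, 30.6, 69.4, and 95.1. They depend on neither $J$, $\Sigma$, nor $\eta$.

**Proposition 2 (Sine-squared bins).** *For all $J\ge1$ and $K\ge2$,*
$$
\mathcal B_\rho(g_{\mathrm S})\le b_\rho\,\frac{\pi\sqrt{J/\lambda}}{K}.
$$

The proof bounds the bias by the total variation distance between $W$ and the vector obtained by moving every covariate down one bin. With quantile bins, this move pushes mass $1/K$ off the support in each coordinate, and these losses accumulate. With sine-squared bins, the extreme bins have mass of order $K^{-3}$. The move then mostly makes small changes of both signs in the bin probabilities, which partly cancel across coordinates.

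By Propositions 1(ii) and 2, with any fixed number $J\ge10$ of independent covariates, the sine-squared grid has strictly smaller worst-case bias than the quantile grid for all large $K$.

The next result shows that cells of other shapes cannot improve the rate.

**Proposition 3 (Arbitrary coarsenings).** *Let $g$ be any coarsening with at most $K^J$ values, and let $\xi:=\sqrt{\lambda J}/K$.*

*(i) $\mathcal B_\rho(g)\ge c_0(1-2\eta)\min\{1,\xi\}$, where $c_0=1/6000$.*

*(ii) If $\xi\to\infty$, then $\mathcal B_\rho(g)\to1-2\eta$.*

The constant $c_0$ is not optimized. When $\lambda$ is bounded away from zero, Propositions 2 and 3 show that the minimax bias over all coarsenings with $K^J$ cells has order $\min\{1,\sqrt J/K\}$. It vanishes if and only if $K/\sqrt J\to\infty$. If $K/\sqrt J\to0$, every such coarsening has the same limiting worst-case bias as no adjustment.

### 3.2 The Optimal Constant and the Choice of Cutoffs

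The rate alone does not single out the sine-squared curve. The leading constant does.

**Proposition 4 (Minimax grids).** *Suppose the covariates are independent, $J\to\infty$, and $K/\sqrt J\to\infty$.*

*(i) The sine-squared grid is asymptotically minimax among $K$-grids:*
$$
\inf_{K\text{-grids }g}\mathcal B_\rho(g)\ \sim\ \mathcal B_\rho(g_{\mathrm S})\ \sim\ b_\rho\,\frac{\sqrt{2\pi J}}{K}.
$$

*(ii) Any sequence of $K$-grids with $\mathcal B_\rho(g)\sim b_\rho\sqrt{2\pi J}/K$ satisfies*
$$
\max_{0\le k\le K}\Big|\frac1J\sum_{j=1}^Ja_{j,k}-G(k/K)\Big|\to0.
$$

The infimum allows different levels for different covariates. Even so, one set of levels is asymptotically optimal for both effects and every degree of overlap. If also $J/K\to0$, the worst-case bias of quantile bins exceeds the optimum by a factor asymptotic to $\sqrt{J/(2\pi)}$. If instead $J/K\to\infty$, then
$$
\mathcal B_\rho(g_{\mathrm Q})\to1-2\eta\qquad\text{and}\qquad\mathcal B_\rho(g_{\mathrm S})\to0.
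$$

## 4 Identified Sets and $c$-Mean Dependence

Could a researcher avoid the lower bounds by using the binned data differently, for example by extrapolating from neighboring cells? Define the identified set as the set of values of $\tau_\rho$ compatible with Assumptions 1–2, the law of $X$, and the law of $(Y,D,W)$. Its diameter is at most $2\mathcal B_\rho(g)$, because $\theta_\rho$ is identified. The next result gives a converse.

**Corollary 5 (Loss of identification).** *Suppose the covariates are independent and $g$ is a $K$-grid. For some law of $(Y,D,W)$, the identified set contains both zero and a value of at least $c_0(1-2\eta)\min\{1,\sqrt J/K\}$. In the settings of Propositions 1(iii) and 3(ii), this value can be taken to converge to $1-2\eta$.*

Now consider the sensitivity bounds of Liu (2026), with the sup-norm neighborhoods suggested there for vector covariates. Let $\underline m_{0,c}(w)$ and $\overline m_{0,c}(w)$ be the minimum and maximum of $m_0(w')$ over cells with $\|w'-w\|_\infty\le c$. The $c$-mean-dependence interval for the ATT is
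$$
I_c:=\Big[\mathrm E[Y-\overline m_{0,c}(W)\mid D=1],\ \mathrm E[Y-\underline m_{0,c}(W)\mid D=1]\Big].
$$

**Corollary 6 (Sensitivity bounds on the sine-squared grid).** *For $g=g_{\mathrm S}$ and every integer $c\ge1$,*
$$
\operatorname{length}(I_c)\le\frac{(2c+1)\pi\sqrt{J/\lambda}}{\eta K},
\qquad
\operatorname{dist}(\tau_{\mathrm{ATT}},I_c)\le\frac{4\pi^2J}{3\eta K^3}.
$$

This result imposes no extra condition on the extreme bins. If $\lambda$ is bounded away from zero and $K/\sqrt J\to\infty$, the benchmark interval $I_1$ has vanishing length and misses the ATT by at most $o(1/K)$.

## 5 Conclusion

With many monotone covariates, the location of the cutoffs can determine whether binning preserves identification in the limit. For independent covariates, quantile bins require $K$ to grow faster than $J$. Sine-squared bins require only that it grow faster than $\sqrt J$, and no coarsening with as many cells can relax this requirement.

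These results concern worst-case population bias. They do not address estimation with sparse cells, and the upper bounds can be uninformative when $K$ is small. I have not determined the exact minimax constant for dependent covariates or for cells of arbitrary shape.

---

# Supplementary Material

Each $X_j$ is almost surely a strictly increasing function of its normal score. I therefore take $X\sim N(0,\Sigma)$ without loss of generality. Inequalities and minima between vectors are coordinatewise, and $\mathbf 1:=(1,\dots,1)$. An *upper set* is a Borel set whose indicator is nondecreasing. I write $\mathrm{TV}$ for the total variation distance between laws and $\phi$ for the standard normal density.

## S.1 Proofs for Section 2

Let $\omega_d(w)$ be the supremum minus the infimum of $\mu_d$ on cell $w$. Put
$$
\beta:=\eta(1-\eta),\qquad q_1:=\frac{\sqrt\beta-\eta}{1-2\eta}\in(0,1),\qquad q_0:=1-q_1.
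$$

**Lemma S.1 (Bias within a cell).** *In every cell, $|\Delta_d|\le1-2\eta$ and $\max\{e,1-e\}|\Delta_d|\le\kappa\omega_d$. Suppose that, on the cell, $\mu_d$ is an indicator with conditional mean $q_d$ and $e^*=\eta+(1-2\eta)\mu_d$. Then $e\Delta_0=\kappa$ if $d=0$, and $(1-e)\Delta_1=\kappa$ if $d=1$. Finally, $\mathcal B_\rho(g)\le1-2\eta$, with equality for constant $g$.*

*Proof.* The covariance in (2) is at most $\omega_d\,\mathrm E[(e^*-e)_+\mid W=w]$ in absolute value. Bounding the convex function $u\mapsto(u-e)_+$ by its chord over $[\eta,1-\eta]$ gives
$$
\mathrm E[(e^*-e)_+\mid W=w]\le\frac{(e-\eta)(1-\eta-e)}{1-2\eta}=\frac{e(1-e)-\beta}{1-2\eta}.
$$
Hence,
$$
|\Delta_d|\le\omega_d\,\Gamma(e),\qquad\Gamma(e):=\frac1{1-2\eta}\Big(1-\frac\beta{e(1-e)}\Big).
$$
If $\mu_d$ is an indicator and $e^*=\eta+(1-2\eta)\mu_d$, direct calculation gives $\Delta_d=\Gamma(e)$.

The maximum of $\Gamma$ is $\Gamma(1/2)=1-2\eta$. Moreover,
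$$
(1-2\eta)\,e\,\Gamma(e)=1-(1-e)-\frac{\beta}{1-e}\le1-2\sqrt\beta,
$$
with equality at $e=1-\sqrt\beta=\eta+(1-2\eta)q_0$. Symmetrically, $(1-e)\Gamma(e)\le\kappa$, with equality at $e=\sqrt\beta=\eta+(1-2\eta)q_1$.

The bound on $\mathcal B_\rho$ follows from (1). For constant $g$, it is attained by $\mu_0=\mu_1=\mathbb I\{x_1\ge0\}$ and $e^*=\eta+(1-2\eta)\mu_0$. ∎

**Lemma S.2 (Shifting the grid).** *If $g$ is a $K$-grid and $\mu_d$ is nondecreasing, then $\mathrm E[\omega_d(W)]\le\mathrm{TV}(W,W-\mathbf 1)$.*

*Proof.* For $w\in\mathbb Z^J$, let $\bar\mu_d(w):=\sup\{\mu_d(y):g(y)\le w\}$, with $\sup\emptyset:=0$. This function is nondecreasing with values in $[0,1]$. If $g(x)=w$ and $g(y)\le w-\mathbf 1$, then $y\le x$. Therefore,
$$
\bar\mu_d(w-\mathbf 1)\le\mu_d(x)\le\bar\mu_d(w)\qquad\text{whenever }g(x)=w.\tag{S.1}
$$
It follows that $\mathrm E[\omega_d(W)]\le\mathrm E[\bar\mu_d(W)-\bar\mu_d(W-\mathbf 1)]\le\mathrm{TV}(W,W-\mathbf 1)$. ∎

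Reversing the signs of some covariates preserves $\lambda$ and independence. Up to null sets and reversal of bin labels, it also preserves $g_{\mathrm Q}$ and $g_{\mathrm S}$. For these two grids, each $\mu_d$ can thus be taken nondecreasing when bounding its term in (1). Since $\pi_1\ge\eta$, Lemmas S.1 and S.2 give
$$
\mathcal B_\rho(g)\le b_\rho\max\mathrm{TV}(W,W-\mathbf 1),\qquad g\in\{g_{\mathrm Q},g_{\mathrm S}\},\tag{S.2}
$$
where the maximum is over the sign reversals.

**Lemma S.3 (Least favorable cells).** *Suppose the covariates are independent and $g$ is a $K$-grid. For $d\in\{0,1\}$, let $A_d$ be an upper set and $\mathcal H_d$ a set of cells on which $\Pr(X\in A_d\mid W=w)=q_d$. With $p:=\Pr(W\in\mathcal H_0)$,*
$$
\mathcal B_{\mathrm{ATT}}(g)\ge\frac{\kappa p}{\min\{1,\eta+p\}},\qquad
\mathcal B_{\mathrm{ATE}}(g)\ge\kappa\Pr(W\in\mathcal H_0\cup\mathcal H_1).
$$

*Proof.* Take $Y(d)=\mathbb I\{X\in A_d\}$. For the ATT, set $e^*=\eta+(1-2\eta)\mu_0$ on the cells in $\mathcal H_0$ and $e^*=\eta$ elsewhere. Then $e\Delta_0=\kappa$ on $\mathcal H_0$, $\Delta_0=0$ elsewhere, and $\pi_1\le\min\{1,\eta+p\}$.

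For the ATE, modify this choice by setting $e^*=\eta+(1-2\eta)\mu_1$ on $\mathcal H_1\setminus\mathcal H_0$. In each cell, $X$ has a product law and $e^*$, $\mu_0$, and $\mu_1$ are nondecreasing. Bounded nondecreasing functions of independent variables have nonnegative covariance (Harris, 1960), so $\Delta_0,\Delta_1\ge0$ everywhere. On $\mathcal H_0\cup\mathcal H_1$, at least one of the two terms in the ATE formula (1) equals $\kappa$. ∎

For any coarsening, let $X'$ be a conditionally independent copy of $X$ given $W$. For an upper set $A$, write $q(w):=\Pr(X\in A\mid W=w)$ and
$$
V(A):=\mathrm E[q(W)(1-q(W))]=\Pr(X\in A,\ X'\notin A).
$$
Let $P_A$ be the process with $Y(0)=Y(1)=\mathbb I\{X\in A\}$ and $e^*(x)=\eta+(1-2\eta)\mathbb I\{x\in A\}$. It satisfies Assumptions 1–2, and both effects are zero under it.

**Lemma S.4 (Random upper sets).** *Let $h_1,\dots,h_J:\mathbb R\to\mathbb R$ be nondecreasing and right-continuous, let $\alpha\in\mathbb R$, and define*
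$$
\Lambda(x):=\exp\Big(\sum_jh_j(x_j)-\alpha\Big),\qquad R(x,x'):=\sum_j|h_j(x_j)-h_j(x_j')|.
$$

*(i) Under $P_A$, $\theta_\rho\ge(1-2\eta)V(A)$. If $V(A)\to1/4$, then $\theta_\rho\to1-2\eta$.*

*(ii) There is a random upper set $A$ such that, for all $x,x'$,*
$$
\Pr(x\in A,\ x'\notin A)=\exp(-\Lambda(x'))\big[1-\exp\big(\Lambda(x\wedge x')-\Lambda(x)\big)\big].\tag{S.3}
$$
*Moreover, $\Lambda(x\wedge x')=\sqrt{\Lambda(x)\Lambda(x')}\exp(-R(x,x')/2)$.*

*(iii) If $\operatorname{Var}(\sum_jh_j(X_j))\to0$ and $R(X,X')\to\infty$ in probability, then there are upper sets with $V(A)\to1/4$. In particular, $\mathcal B_\rho(g)\to1-2\eta$.*

*Proof.* For (i), equation (2) gives $\Delta_0=\Delta_1=(1-2\eta)q(1-q)/(e(1-e))$, where $e=\eta+(1-2\eta)q$. Substitution in (1) gives the inequality. If $V(A)\to1/4$, then $q(W)\to1/2$ in probability, and bounded convergence gives the limit.

For (ii), $\exp(h_j)$ is the distribution function of a $\sigma$-finite measure on $[-\infty,\infty)$, possibly with an atom at $-\infty$. Take a Poisson process whose intensity is $\exp(-\alpha)$ times the product of these measures, counting points with multiplicity. The number of points $z\le x$ has mean $\Lambda(x)$. Let
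$$
A:=\{x\in\mathbb R^J:z\le x\text{ for some point }z\}.
$$
This is a countable union of closed upper sets. The event in (S.3) requires no point in $\{z\le x'\}$ and at least one point in $\{z\le x\}\setminus\{z\le x'\}$. These sets are disjoint and have intensities $\Lambda(x')$ and $\Lambda(x)-\Lambda(x\wedge x')$, which proves (S.3). The last identity follows from $\min\{u,u'\}=(u+u'-|u-u'|)/2$.

For (iii), choose $\alpha=\mathrm E\sum_jh_j(X_j)-\log\log2$. In probability, $\Lambda(X)$ and $\Lambda(X')$ tend to $\log2$, and $\Lambda(X\wedge X')$ tends to zero. By (S.3), Fubini's theorem, and bounded convergence, the mean of $V(A)$ over the random set tends to $1/4$. Since $V\le1/4$, some sequence of realizations has $V(A)\to1/4$. The last claim follows from (i) and Lemma S.1. ∎

**Proof of Proposition 1.** The vector $W$ is uniform on $\{1,\dots,K\}^J$. Hence, $\mathrm{TV}(W,W-\mathbf 1)=1-(1-1/K)^J\le J/K$, and (S.2) gives the upper bound.

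For the lower bounds, let $m:=\min\{J,K\}$ and
$$
A_0:=\{U_j\ge1-q_0/K\text{ for some }j\le m\},\qquad
A_1:=\{U_j\ge(1-q_1)/K\text{ for all }j\le m\}.
$$
Let $\mathcal H_0$ consist of the cells in which exactly one of $w_1,\dots,w_m$ equals $K$. Let $\mathcal H_1$ consist of those in which exactly one equals $1$. These sets satisfy the conditions of Lemma S.3, and
$$
\Pr(W\in\mathcal H_d)=\frac mK\Big(1-\frac1K\Big)^{m-1}\ge\frac m{3K},\qquad
\Pr(W\in\mathcal H_0\cap\mathcal H_1)\le\frac{m^2}{K^2}.
$$
This proves (i). If $J/K\to0$, then $\Pr(W\in\mathcal H_0)\sim J/K$ and $\Pr(W\in\mathcal H_0\cup\mathcal H_1)\sim2J/K$, which proves (ii).

For (iii), let $n:=J/K$ and $h_j(x):=n^{-3/4}\,\mathbb I\{\Phi(x)\ge1-1/(2K)\}$. Then $\operatorname{Var}(\sum_jh_j(X_j))\le n^{-1/2}$. The variable $n^{3/4}R(X,X')$ is binomial with $J$ trials and success probability $1/(2K)$. Its mean is $n/2$, so $R(X,X')\to\infty$ in probability. Lemma S.4(iii) applies. ∎

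## S.2 Proofs for Section 3

Let $\psi:=G^{-1}\circ\Phi$ and $T_j:=\psi(X_j)$. Each $T_j$ has density $G'(t)=2\sin^2(\pi t)$ on $(0,1)$. Consequently, $\cot(\pi T_j)$ has mean zero and variance one. Note also that $G''(t)/G'(t)=2\pi\cot(\pi t)$.

**Lemma S.5 (Shifting the sine-squared grid).** *For $g=g_{\mathrm S}$,*
$$
\mathrm{TV}(W,W-\mathbf 1)\le\frac{\pi\sqrt{J/\lambda}}K.
$$
*If the covariates are independent, then also*
$$
\mathrm{TV}(W,W-\mathbf 1)\le\frac\pi K\,\mathrm E\Big|\sum_j\cot(\pi T_j)\Big|.
$$

*Proof.* Since $W_j=\lfloor KT_j\rfloor+1$, the distance is at most $\mathrm{TV}(T,T-\mathbf 1/K)$. The latter is the supremum of $|\mathrm Ef(T)-\mathrm Ef(T-\mathbf 1/K)|$ over smooth, compactly supported $f:\mathbb R^J\to[0,1]$. This class is invariant under translation. Integrating along the shift therefore gives
$$
\mathrm{TV}(W,W-\mathbf 1)\le\frac1K\sup_f\Big|\sum_j\mathrm E[\partial_jf(T)]\Big|.\tag{S.4}
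$$

Under independence, integration by parts and $G'(0)=G'(1)=0$ yield
$$
\sum_j\mathrm E[\partial_jf(T)]=-2\pi\,\mathrm E\Big[\big(f(T)-\tfrac12\big)\sum_j\cot(\pi T_j)\Big].
$$
This proves the second bound.

For general $\Sigma$, let $v:=1/\psi'=G'(\psi)/\phi$. The ratio of $G'$ to $\min\{G,1-G\}^{2/3}$ is bounded above and away from zero on $(0,1)$. Thus, $v(z)\phi(z)$ is comparable to $\Phi(-|z|)^{2/3}$. It follows that $\psi'$ is bounded, that $v\in L^2(\phi)$, and that $v\phi$ decays faster than any power. Differentiation gives $(v\phi)'=\zeta\phi$, where $\zeta:=2\pi\cot(\pi\psi)$ satisfies $\int\zeta^2\phi=4\pi^2$.

Expand $v=\sum_nv_nH_n$ in Hermite polynomials, normalized by $\int H_n^2\phi=n!$ and $H_n'=nH_{n-1}$. Integration by parts gives $\int\zeta H_{n+1}\phi=-(n+1)!\,v_n$. By Bessel's inequality, every partial sum $u$ of the expansion of $v$ satisfies
$$
\int(u^2+u'^2)\phi\le\sum_n(n+1)!\,v_n^2\le4\pi^2.\tag{S.5}
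$$

For such a polynomial $u$, put $\Omega:=\Sigma^{-1}$ and $\ell(x):=\sum_j[u(x_j)(\Omega x)_j-u'(x_j)]$. Gaussian integration by parts gives
$$
\sum_j\mathrm E[u(X_j)\partial_jF(X)]=\mathrm E[\ell(X)F(X)]\tag{S.6}
$$
whenever $F$ is smooth and both $F$ and its gradient grow at most polynomially. Take $F=\ell$ in (S.6) and use $\mathrm E[(uu')(X_j)(\Omega X)_j]=\mathrm E[(uu')'(X_j)]$. This gives
$$
\mathrm E[\ell(X)^2]=\sum_{i,j}\Omega_{ij}\mathrm E[u(X_i)u(X_j)]+\sum_j\mathrm E[u'(X_j)^2]\le\frac{4\pi^2J}\lambda,
$$
where the inequality uses (S.5) and $\lambda\le1$.

Now take $F(x)=f(\psi(x_1),\dots,\psi(x_J))-1/2$. Since $|F|\le1/2$, the right side of (S.6) is at most $\pi\sqrt{J/\lambda}$ in absolute value. The gradient of $F$ is bounded. As $u\to v$ in $L^2(\phi)$, the left side therefore tends to $\sum_j\mathrm E[\partial_jf(T)]$. Equation (S.4) completes the proof. ∎

**Proof of Proposition 2.** Combine (S.2) with Lemma S.5. ∎

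**Proof of Proposition 3.** The average of $\operatorname{Var}(\sum_j\pm X_j)$ over all choices of signs is $J$. Assumption 2 and the number of cells are invariant under sign reversals, so I may assume $\operatorname{Var}(\sum_jX_j)\le J$.

*Two draws from a cell are usually far apart.* Let $r:=\xi\sqrt J/9$. The density of $X$ is at most $(2\pi\lambda)^{-J/2}$. Its conditional density in cell $w$ is at most this number divided by $\Pr(W=w)$. An $\ell_1$ ball of radius $r$ has volume $(2r)^J/J!$. Summing over cells and using $J!\ge J^J\exp(-J)$ gives
$$
\Pr(\|X-X'\|_1\le r)\le K^J(2\pi\lambda)^{-J/2}\frac{(2r)^J}{J!}
\le\Big(\frac{2\exp(1)}{9\sqrt{2\pi}}\Big)^J\le4^{-J}.\tag{S.7}
$$

*Part (i).* Let $\delta:=\min\{1,\xi\}\sqrt J/18\le r/2$ and $h_j(x):=x/\delta$. Draw $\alpha$ uniformly from $[-3\sqrt J/\delta,\,3\sqrt J/\delta]$, and then draw $A$ as in Lemma S.4(ii). Consider pairs $(x,x')$ satisfying
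$$
-2\sqrt J\le\sum_jx_j'\le\sum_jx_j\le2\sqrt J,\qquad\|x-x'\|_1>r.
$$
By normality, (S.7), and exchangeability, $(X,X')$ is such a pair with probability at least $(1-0.1-0.25)/2\ge0.3$.

For such a pair, $R(x,x')\ge2$ and $\Lambda(x)\ge\Lambda(x')$. Hence, $\Lambda(x\wedge x')\le\Lambda(x)/2$ and $\Lambda(x)-\Lambda(x\wedge x')\ge\Lambda(x')/2$. With probability $\delta/(6\sqrt J)$ over $\alpha$, $\log\Lambda(x')$ lies in $[-1,0]$. In that case, (S.3) is at least
$$
\exp(-1)\big[1-\exp\big(-\exp(-1)/2\big)\big]\ge0.06.
$$
The mean of $V(A)$ is therefore at least
$$
0.3\cdot0.06\cdot\frac{\min\{1,\xi\}}{108}=c_0\min\{1,\xi\}.
$$
Some realization of $A$ does at least as well as the mean, and Lemma S.4(i) applies to it.

*Part (ii).* Take $h_j(x):=x/\sqrt{\xi J}$, so that $\operatorname{Var}(\sum_jh_j(X_j))\le1/\xi$. By (S.7), $R(X,X')>\sqrt\xi/9$ with probability at least $1-4^{-J}$. Since $J\ge\xi^2\to\infty$, Lemma S.4(iii) applies. ∎

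For a $K$-grid, let $\nu_J$ be the average over $j$ of the laws of $W_j/K$. It is a probability measure on $[0,1]$.

**Lemma S.6 (A constraint on limiting bin probabilities).** *Under the conditions of Proposition 4, consider a sequence of $K$-grids with $\nu_J\to\nu$ weakly and $K\mathcal B_\rho(g)/(b_\rho\sqrt J)\to L<\infty$. For every $s\in C^1[0,1]$ with $s'>0$,*
$$
\int s'\,d\nu\le L\Big(2\pi\int s^2\,d\nu\Big)^{1/2}.\tag{S.8}
$$

*Proof.* Let $S:=\sum_js(W_j/K)$. After passing to a subsequence, $\operatorname{Var}(S)/J\to\sigma^2\le\int s^2d\nu$. Fix $\epsilon>0$ and set $\delta:=\epsilon\sqrt J$.

*Construction.* Fix $d\in\{0,1\}$. Split each bin of each covariate into a lower and an upper interval, with the upper interval having conditional probability $q_d$. Let $B_j$ indicate that $X_j$ lies in an upper interval. Then $N_j:=W_j-1+B_j$ is a nondecreasing function of $X_j$.

As in Lemma S.4, take a Poisson process with product intensity, now on $\{0,\dots,K\}^J$, such that the number of points $z\le n$ has mean
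$$
\Lambda(n):=\exp\Big(\frac{\sum_js(n_j/K)-\mathrm ES}\delta\Big).
$$
Let $A_d$ be the upper set of covariate values for which some point satisfies $z\le N$.

Let $\mathcal H_d$ consist of the cells $w$ such that exactly one point satisfies $z\le w$, and this point has $z_j=w_j$ for exactly one $j$. Within cell $w$, $w-\mathbf 1\le N\le w$. On a cell in $\mathcal H_d$, membership in $A_d$ is therefore equivalent to $B_j=1$ for that $j$. Thus, $\Pr(X\in A_d\mid W=w)=q_d$, as Lemma S.3 requires.

*The probability that a cell is in $\mathcal H_d$.* Put
$$
\gamma_j(w):=\frac{s(w_j/K)-s((w_j-1)/K)}\delta,\qquad\gamma(w):=\sum_j\gamma_j(w).
$$
The set $\{z:z_j=w_j,\ z_i<w_i\text{ for }i\ne j\}$ has intensity
$$
\Lambda(w-\mathbf 1)\big(\exp(\gamma_j(w))-1\big)\ge\Lambda(w)\exp(-\gamma(w))\,\gamma_j(w).
$$
These sets are disjoint across $j$. Hence, for either $d$,
$$
\Pr(w\in\mathcal H_d)\ge p(w):=\gamma(w)\exp(-\gamma(w))\,\chi(\log\Lambda(w)),
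$$
where $\chi(y):=\exp(y-\exp(y))$ is a bounded continuous probability density. Uniformly in $w$,
$$
p(w)\le\gamma(w)\le\frac{\|s'\|_\infty\sqrt J}{\epsilon K}\to0.
$$

Use independent processes for $d=0$ and $d=1$. Some realization has $\Pr(W\in\mathcal H_0)\ge\mathrm Ep(W)$. Some realization has $\Pr(W\in\mathcal H_0\cup\mathcal H_1)\ge\mathrm E[2p(W)-p(W)^2]$. For both effects, Lemma S.3 then gives
$$
\mathcal B_\rho(g)\ge(1-o(1))\,b_\rho\,\mathrm Ep(W).\tag{S.9}
$$

*The limit.* The variable $\epsilon K\gamma(W)/\sqrt J$ is an average of $J$ independent, uniformly bounded terms. Because $s'$ is uniformly continuous and $K\to\infty$, it converges in probability to $\int s'd\nu$. Also, $\log\Lambda(W)$ converges in law to $\sigma Z/\epsilon$, where $Z$ is standard normal. This follows from the Lindeberg theorem if $\sigma>0$ and from Chebyshev's inequality if $\sigma=0$. Thus, (S.9) implies
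$$
L\ge\Big(\int s'd\nu\Big)\,\mathrm E\big[\epsilon^{-1}\chi(\sigma Z/\epsilon)\big].
$$
Let $\epsilon\downarrow0$. If $\sigma=0$, the right side diverges, contradicting $L<\infty$. If $\sigma>0$, the expectation equals $\sigma^{-1}\int\chi(y)\phi(\epsilon y/\sigma)\,dy$, which tends to $1/(\sigma\sqrt{2\pi})$. This proves (S.8). ∎

**Proof of Proposition 4.** *Upper bound.* The variables $J^{-1/2}\sum_j\cot(\pi T_j)$ are bounded in $L^2$ and converge in law to a standard normal. Their absolute means therefore tend to $\sqrt{2/\pi}$. By (S.2) and Lemma S.5,
$$
\mathcal B_\rho(g_{\mathrm S})\le(1+o(1))\,b_\rho\frac{\sqrt{2\pi J}}K.
$$

*Lower bound.* Take any sequence of $K$-grids and any finite subsequential limit $L$ of $K\mathcal B_\rho(g)/(b_\rho\sqrt J)$. Along a further subsequence, $\nu_J$ converges weakly to some $\nu$. For $1\le a<\pi$, let
$$
s_a(t):=\tan\big(a(t-\tfrac12)\big),\qquad M_a:=\int s_a^2\,d\nu.
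$$
Since $s_a'=a(1+s_a^2)$, inequality (S.8) becomes
$$
a(1+M_a)\le L\sqrt{2\pi M_a}.\tag{S.10}
$$
In particular, $M_a>0$. Using $1+M_a\ge2\sqrt{M_a}$ and letting $a\uparrow\pi$ gives $L\ge\sqrt{2\pi}$. Applying this to $g_{\mathrm S}$ and to a sequence of nearly minimizing grids proves (i).

*Uniqueness.* Now let $L=\sqrt{2\pi}$, and let $\nu$ be any weak limit point of $\nu_J$. By (S.10), $M_a\le4\pi^2$. Since $s_a^2$ diverges at $0$ and $1$ as $a\uparrow\pi$, the measure $\nu$ has no mass at these points. Moreover, (S.8) implies
$$
\int s'\,d\nu\le\pi\int(1+s^2)\,d\nu
$$
for all $s\in C^1[0,1]$ with $s'>0$.

Let $f$ be smooth with compact support in $(0,1)$. For real $y$ with $|y|\,\|f'\|_\infty<1$, the function $s=s_a+yf$ has a positive derivative. Substituting it gives
$$
(a-\pi)(1+M_a)+y\int(f'-2\pi s_af)\,d\nu\le\pi y^2\int f^2\,d\nu.
$$
As $a\uparrow\pi$, the first term vanishes and $s_a(t)\to-\cot(\pi t)$ uniformly on the support of $f$. Letting $y\to0$ from both sides then yields
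$$
0=\int\big(f'(t)+2\pi\cot(\pi t)f(t)\big)\,\nu(dt)=\int\frac{(fG')'}{G'}\,d\nu.
$$
Every smooth function with compact support in $(0,1)$ has the form $fG'$. Hence, the measure $\nu(dt)/G'(t)$ has zero distributional derivative on $(0,1)$ and is a multiple of Lebesgue measure. Since $\nu((0,1))=1$, the distribution function of $\nu$ is $G$.

The limit point is thus unique. Because $G$ is continuous, the distribution functions of $\nu_J$ converge to it uniformly. Their values at $k/K$ are $J^{-1}\sum_ja_{j,k}$, which proves (ii). ∎

## S.3 Proofs for Section 4

**Proof of Corollary 5.** Under independence, no sign reversal is needed in the proof of Proposition 3. The lower bounds in Propositions 1(iii) and 3 are then achieved by processes $P_A$, under which $\tau_\rho=0$. It suffices to find a second admissible process with the same law of $(Y,D,W)$ and with $\tau_\rho=\theta_\rho$.

Because the covariates are independent and $g$ is a grid, $q(w)$ is nondecreasing in $w$. Under $P_A$,
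$$
m_1=\frac{(1-\eta)q}{\eta+(1-2\eta)q},\qquad m_0=\frac{\eta q}{1-\eta-(1-2\eta)q}.
$$
Both are increasing in $q$, so each $m_d\circ g$ is nondecreasing. Given $X$, draw $D$, $Y(0)$, and $Y(1)$ as independent Bernoulli variables with means $e(W)$, $m_0(W)$, and $m_1(W)$. This process satisfies Assumptions 1–2 and reproduces the law of $(Y,D,W)$. Its propensity score is constant within cells, so (1) and (2) give $\tau_\rho=\theta_\rho$. ∎

**Proof of Corollary 6.** Reversing bin labels preserves sup-norm neighborhoods, so I may take $\mu_0$ nondecreasing. By Assumption 1, both $m_0(w)$ and $m_0^{\mathrm{cf}}(w):=\mathrm E[Y(0)\mid D=1,W=w]$ are averages of $\mu_0$ over cell $w$. Inequality (S.1) gives
$$
\overline m_{0,c}(w)-\underline m_{0,c}(w)\le\bar\mu_0(w+c\mathbf 1)-\bar\mu_0(w-(c+1)\mathbf 1).
$$
Telescoping over $2c+1$ shifts bounds the population mean of the right side by $(2c+1)\mathrm{TV}(W,W-\mathbf 1)$. Conditioning on $D=1$ multiplies this bound by at most $1/\eta$. Lemma S.5 now gives the bound on the length.

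If $2\le w_j\le K-1$ for all $j$, then (S.1) also gives
$$
m_0(w-\mathbf 1)\le m_0^{\mathrm{cf}}(w)\le m_0(w+\mathbf 1).
$$
In these cells, $m_0^{\mathrm{cf}}(w)$ lies in $[\underline m_{0,c}(w),\overline m_{0,c}(w)]$. In the remaining cells, it is within distance one of this interval. Those cells have total probability at most $2JG(1/K)\le4\pi^2J/(3K^3)$, since $G(t)\le2\pi^2t^3/3$. Their probability given $D=1$ is at most $1/\eta$ times as large. The result follows from $\tau_{\mathrm{ATT}}=\mathrm E[Y-m_0^{\mathrm{cf}}(W)\mid D=1]$. ∎
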